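# Bankruptcy Under Constant Learning Rate SGD: Critical Capital and the Safest Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keslin and Wu (2026) approximate, over a finite horizon, the wealth of a trader whose positions are constant learning rate stochastic gradient descent (SGD) iterates. We ask how likely this trader is ever to go bankrupt, and which learning rate makes that least likely. We treat SGD on general smooth, strongly convex sample losses, where the same event describes regret against a fixed comparator ever reaching a given level. With learning rate $\gamma$ and capital $w/\gamma$, the log probability of bankruptcy is $-\kappa(w-w_c)_+/\gamma^2+o(\gamma^{-2})$. The critical capital $w_c$ solves a deterministic control problem, and $\kappa$ is twice the least relative entropy per unit variance among risk neutral laws. For sub-Gaussian noise and capital $u$, the safest learning rate is asymptotically $2w_c/u$. It gives probability $\exp\{-(1+o(1))\kappa u^2/(4w_c)\}$, whereas holding the true optimizer gives at least $e^{-Cu}$. For Gaussian returns we also resolve the critical window, where the exponent has order $\gamma^{-3/2}$. Heavy tails reverse the comparison: for one asset with tail index $\alpha$, learning multiplies the bankruptcy probability by an explicit factor between $1$ and $2^\alpha$.

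## 1 Introduction

When SGD runs online, each iterate is a decision that gains or loses something before the next update. Consider minimizing $G(\theta)=\mathbb Eg(\theta,X)$ over $\mathbb R^d$, where
$$g(\theta,x)=\tfrac12\theta^\top A\theta-\pi(\theta,x)$$
is a quadratic penalty minus a concave gain. For i.i.d. data, learning rate $\gamma$ and capital $W_0=u>0$, the iterates and the wealth are
$$\theta_m=\theta_{m-1}-\gamma\nabla g(\theta_{m-1},X_m),\qquad W_m=W_{m-1}+\pi(\theta_{m-1},X_m).\tag{1}$$
We study the bankruptcy time and the bankruptcy probability
$$\tau=\inf\{m:W_m\le0\},\qquad \psi_\gamma(u)=\mathbb P(\tau<\infty).$$

The linear gain $\pi=\theta^\top R$ gives the portfolio model of Keslin and Wu (2026) with zero interest rates, as in their bankruptcy experiment. If instead $A=0$ and $\pi(\theta,x)=l(0,x)-l(\theta,x)$ for a prediction loss $l$, then $\psi_\gamma(u)$ is the probability that regret against the origin ever reaches $u$. Any fixed comparator can be moved to the origin.

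A natural benchmark is the *oracle*, who holds the minimizer $\theta^*$ forever. The Gaussian reference wealth of Keslin and Wu has the oracle's long-run drift and four times the oracle's long-run variance. This suggests that learning adds risk.

For sub-Gaussian noise we prove the opposite, by a wide margin. SGD never looks at its wealth, but the data that cause losses also pull its position toward zero. A run of bad data can therefore cost only about $w_c/\gamma$. Any further loss has to come from the quadratic variation of the iterates, which takes an atypical stretch of order $\gamma^{-2}$ steps. Under heavy tails a single shock defeats this protection, because it arrives before SGD can react and then leaves SGD in a bad position.

### 1.1 Related work

The closest result is the wealth crossing proposition of Keslin and Wu (2026), which to our knowledge is the only earlier bound on the bankruptcy probability in their model. It holds up to a horizon $n$, has an additive error $\delta$, and shifts the barrier by an amount of order at least $(n/\delta)^{1/p}$. It cannot resolve an infinite horizon or exponentially small probabilities, and our results do not contradict it. The invariance principles of Li, Lou, Richter and Wu (2026) also concern typical fluctuations.

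For a fixed dependent model and $u\to\infty$, Glynn and Whitt (1994) express the ruin exponent as the root of a limiting cumulant function; see also Asmussen and Albrecher (2010). Bercu, Gamboa and Rouault (1997) study the relevant cumulant functions for Gaussian quadratic forms. Sending $u\to\infty$ first hides the critical capital, and with it the best learning rate. Small step large deviations for SGD, as in Azizian et al. (2024), have speed $1/\gamma$. At that speed bankruptcy above the critical capital has infinite cost. We find its finite cost at speed $1/\gamma^2$.

Our starting identity (4) is the computation behind the regret bound of Zinkevich (2003). Dao et al. (2016) use it to explain the convex payoff of trend following, and Rakhlin and Sridharan (2017) connect such inequalities to martingale tail bounds. Grebenkov and Serror (2014) study the fixed-horizon profit distribution of a Gaussian trend follower. These works do not determine $\psi_\gamma$.

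Tilting jointly in a variable and its square is familiar from self-normalized large deviations (Shao, 1997). Our minimizing law is a relative of the minimal entropy martingale measure (Frittelli, 2000). Theorem 3.3 is an analogue of the conditioned random walk theorem of Asmussen (1982).

For heavy tails we use the one big jump method (Mikosch and Samorodnitsky, 2000; Hult et al., 2005). Wang, Oh and Rhee (2022) and Li, Lei, Wei and Wu (2026) apply it to SGD iterates. Here it is applied to cumulative gain over an infinite horizon.

## 2 Assumptions and notation

We write $|\cdot|$ for the Euclidean norm and $P$ for the law of $X$. Results are quenched, meaning that $\theta_0$ is fixed. Constants $c,C>0$ may depend on the model, on $\theta_0$, and on parameters already fixed in a proof, but not on $\gamma$, $u$ or time. Put
$$h(\theta,x)=-\nabla g(\theta,x),\qquad R(x)=h(0,x),\qquad h_j=h(\theta_{j-1},X_j),\qquad R_j=R(X_j).$$
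In the portfolio model $R$ is the return vector. When $\mathbb E|R|<\infty$, write $\mu_R=\mathbb ER$.

**Assumption 1.** $A$ is symmetric and positive semidefinite. For every $x$, the function $\pi(\cdot,x)$ is concave with $\pi(0,x)=0$, and $g(\cdot,x)$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The learning rate satisfies $0<\gamma\le\mu/(2L^2)$.

**Assumption 2 (No arbitrage).** $\mathbb P(v^\top R<0)>0$ for every $v\ne0$.

Both assumptions hold throughout. Assumption 1 covers the portfolio model, and ridge and $\ell_2$ regularized logistic regression with bounded covariates. No moment is assumed unless stated.

Assumption 1 makes $\nabla\pi$ $L$-Lipschitz as well, and gives
$$\theta^\top R-\tfrac L2|\theta|^2\le\pi\le\theta^\top R,\qquad |h-R|\le L|\theta|,\qquad \theta^\top h\le\theta^\top R-\mu|\theta|^2.\tag{2}$$
A gradient step is a contraction, so $|\theta_j|\le(1-\mu\gamma)|\theta_{j-1}|+\gamma|R_j|$. The function $q=\pi-\theta^\top h$ satisfies
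$$\tfrac\mu2|\theta|^2\le q(\theta,x)\le L|\theta|^2,\qquad |q(\theta,x)-q(\theta',x)|\le2L(|\theta|+|\theta'|)|\theta-\theta'|.\tag{3}$$
The lower bound is strong convexity of $g$. The other two follow from $q=(\pi-\theta^\top R)-\theta^\top(h-R)$.

Expanding $|\theta_j|^2$ and summing yields the identity
$$\gamma(W_0-W_m)=\tfrac12|\theta_0|^2-K_m+V_m,\tag{4}$$
where
$$K_m=\tfrac12|\theta_m|^2+\gamma\sum_{j\le m}q(\theta_{j-1},X_j),\qquad V_m=\frac{\gamma^2}2\sum_{j\le m}|h_j|^2.$$

**The critical capital.** Identify $x$ with the map $h(\cdot,x)$, under locally uniform convergence, and let $\mathcal X$ be the support of $P$. A *scenario* is a piecewise constant map $x:[0,T]\to\mathcal X$ with $T<\infty$. Its path solves $\dot y=h(y,x(t))$ with $y(0)=\theta_0$, and its loss is
$$-\int_0^T\pi(y,x(t))\,dt=\tfrac12|\theta_0|^2-\Big\{\tfrac12|y(T)|^2+\int_0^Tq(y,x(t))\,dt\Big\}.\tag{5}$$
Let $w_c$ be the supremum of this loss over all scenarios. Then $0\le w_c\le|\theta_0|^2/2$. By (2) and Assumption 2, $w_c>0$ whenever $\theta_0\neq0$.

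**The exponent.** Let $H(Q\,|\,P)$ denote relative entropy, and define
$$\kappa=\inf\Big\{\frac{2H(Q\,|\,P)}{\mathbb E_Q|R|^2}\ :\ \mathbb E_QR=0,\ \ 0<\mathbb E_Q|R|^2<\infty\Big\}.\tag{6}$$
In the portfolio model the admissible laws are the risk neutral ones. In the regret model they are the laws under which the comparator is optimal. Lemma A.1 shows that $\kappa$ is finite. It is positive exactly when $\mathbb Ee^{\epsilon|R|^2}<\infty$ for some $\epsilon>0$ and $\mu_R\ne0$.

## 3 Light tails: critical capital and the safest learning rate

**Theorem 3.1 (Critical capital).** Let $\gamma\to0$ and $\gamma u\to w\in(0,\infty]$. Then
$$-\frac\gamma u\log\psi_\gamma(u)\longrightarrow\kappa\Big(1-\frac{w_c}w\Big)_+ .$$
In particular, $-\gamma^2\log\psi_\gamma(u)\to\kappa(w-w_c)_+$ for finite $w$. If $w<w_c$, then $-\log\psi_\gamma(u)=O(1/\gamma)$.

*Proof outline.* Comparing SGD with a scenario shows that bankruptcy forces $V_\tau\ge w-w_c-o(1)$. At bankruptcy $K_\tau$ is controlled by $V_\tau$, and $K_\tau$ in turn controls $\sum_jR_j$. The data must therefore look centered, and an exponential martingale charges $\kappa/\gamma^2$ for each unit of $V_\tau$.

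For the lower bound we follow a nearly worst scenario, bring the position near zero, and then sample from a risk neutral law. Independent sampling would not suffice, since $\theta_j$ would fluctuate at scale $\sqrt\gamma$ and $K_m$ would grow at the same order as $V_m$. A weak feedback term holds $\theta_j$ at scale $\gamma$ for an arbitrarily small entropy cost per step. The full proof is in Appendices A and B. ∎

The two constants depend on different features of the model. The exponent $\kappa$ depends only on the law of the gradient at the origin, and not on curvature or initialization. The threshold $w_c$ depends on $P$ only through its support.

A small learning rate makes quadratic variation expensive, but it raises the critical capital $w_c/\gamma$. Balancing these effects identifies the safest rate.

**Theorem 3.2 (Safest learning rate).** Suppose $\kappa>0$ and $\theta_0\ne0$. There is $\bar\gamma>0$ such that
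$$\lim_{u\to\infty}\frac1{u^2}\log\inf_{0<\gamma\le\bar\gamma}\psi_\gamma(u)=-\frac{\kappa}{4w_c}.$$
A choice $\gamma(u)\le\bar\gamma$ attains this limit if and only if $u\gamma(u)\to2w_c$. In contrast, every fixed nonzero position has bankruptcy probability at least $e^{-Cu}$ for large $u$.

So a bankruptcy probability $\delta\to0$ requires capital asymptotic to $2\sqrt{w_c\log(1/\delta)/\kappa}$ under tuned SGD. The oracle requires at least order $\log(1/\delta)$. In the portfolio model started at $\theta^*$, the two traders have exactly the same expected gain at every step.

The next result describes the data that lead to bankruptcy.

**Theorem 3.3 (Bankruptcy looks risk neutral).** Suppose $\kappa>0$ and $\mathbb Ee^{k|R|^2/2}<\infty$ for some $k>\kappa$. Then (6) is attained by a law of the form $dQ^*/dP=\exp(\kappa|R|^2/2-t_*^\top R)$. Let $\gamma\to0$ and $\gamma u\to w\in(w_c,\infty)$. Conditionally on $\tau<\infty$,
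$$\gamma^2\tau\longrightarrow\frac{2(w-w_c)}{\mathbb E_{Q^*}|R|^2},\qquad \frac1\tau\sum_{j\le\tau}f(X_j)\longrightarrow\mathbb E_{Q^*}f$$
in probability, for every bounded measurable $f$.

The proofs of Theorems 3.2 and 3.3 are in Appendix B.

## 4 Heavy tails

Suppose $R$ is regularly varying with index $\alpha>2$ and limit measure $\nu$. That is, $\mathbb P(R/t\in\cdot)/\mathbb P(|R|>t)\to\nu$ weakly outside every ball about zero, where $\nu$ is homogeneous of degree $-\alpha$.

Let $\mu_R\neq0$, and put $\Pi(\theta)=\mathbb E\pi(\theta,X)$ and $m_*=\Pi(\theta^*)$. Then $m_*>0$ because $G(\theta^*)<G(0)=0$. For a shock $z$, let $y_z$ solve $\dot y=-\nabla G(y)$ with $y(0)=\theta^*+z$, and define
$$\ell(z)=-\theta^{*\top}z+\sup_{t\ge0}\Big\{-\int_0^t\Pi(y_z(s))\,ds\Big\}.$$
The first term is the immediate loss. The second is the further loss while SGD recovers, and it is nonnegative.

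**Theorem 4.1 (Heavy tailed bankruptcy).** Let $\theta_0=\theta^*$, $\gamma\to0$ and $\gamma u\to w\in(0,\infty)$. Then
$$\frac{\gamma\,\psi_\gamma(u)}{\mathbb P(|R|>1/\gamma)}\longrightarrow\frac1{m_*}\int(\ell(z)-w)_+\,\nu(dz)<\infty.$$

The proof is in Appendix C. To compare with the oracle, suppose $\nu\{\theta^{*\top}z<0\}>0$. By Embrechts and Veraverbeke (1982), the oracle's bankruptcy probability satisfies
$$\psi^{\rm or}(u)\sim m_*^{-1}\int_u^\infty\mathbb P\{-\pi(\theta^*,X)>v\}\,dv.$$
By (2), this is the formula of Theorem 4.1 with $\ell(z)$ replaced by $-\theta^{*\top}z$. Hence in this regime SGD is never asymptotically safer than the oracle.

## 5 The portfolio example

Let $\pi=\theta^\top R$ and $A\succ0$. Then $h=R-A\theta$, $q=\theta^\top A\theta$ and $\theta^*=A^{-1}\mu_R$.

### 5.1 Explicit constants

If $R$ has full support, then $w_c=|\theta_0|^2/2$. To see this, use the constant return $-\theta_0/T$ in (5) and let $T\to0$. When Theorem 3.2 applies, the safest learning rate is therefore
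$$\gamma\sim|\theta_0|^2/u,$$
which requires no further knowledge of the return distribution.

For $R\sim N(\mu_R,S)$ with $\mu_R\ne0$ and $S\succ0$, Appendix D shows that $\kappa$ is the unique root in $(0,1/\|S\|)$ of
$$\det(I-\kappa S)=\exp(-\mu_R^\top S^{-1}\mu_R).\tag{7}$$
For one asset, $\kappa=(1-e^{-\mu_R^2/S})/S$.

For one heavy tailed asset, $y_z(s)=\theta^*+e^{-As}z$. Maximizing over $t$ gives $\ell(-x\theta^*)=\theta^{*2}\lambda(x)$, where
$$\lambda(x)=x\quad(x\le1),\qquad \lambda(x)=2x-1-\log x\quad(x>1).$$
With $\rho=w/\theta^{*2}$, Section 4 gives
$$\frac{\psi_\gamma(u)}{\psi^{\rm or}(u)}\longrightarrow\alpha(\alpha-1)\int_0^\infty\Big(\frac{\lambda(\rho v)}\rho-1\Big)_+v^{-\alpha-1}\,dv.$$
As $\rho$ goes from $0$ to $\infty$, the ratio $\lambda(\rho v)/\rho$ increases from $v$ to $2v$. The limit therefore increases from $1$ to $2^\alpha$.

### 5.2 The critical window

For the rest of Section 5, returns are Gaussian as in (7). For $0\le k<1/\|S\|$, put
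$$B_k=S^{-1}-kI,\qquad M_k=B_k^{1/2}\big(2kB_k^{-1/2}AB_k^{-1/2}\big)^{1/2}B_k^{1/2},$$
so that $M_kB_k^{-1}M_k=2kA$.

**Theorem 5.1 (Critical window).** Let $\theta_0\ne0$, $x\in\mathbb R$ and $u=|\theta_0|^2/(2\gamma)+x/\sqrt\gamma$. As $\gamma\to0$,
$$-\gamma^{3/2}\log\psi_\gamma(u)\longrightarrow\max_{0\le k\le\kappa}\Big\{kx+\tfrac12\theta_0^\top M_k\theta_0\Big\}>0.$$

The proof is in Appendix D.

### 5.3 Below the critical capital

With Gaussian returns, the reference wealth of Keslin and Wu is obtained, in law, by removing $(\theta_{j-1}-\theta^*)^\top(R_j-\mu_R)$ from each gain. Write $\psi^\diamond_\gamma$ for its bankruptcy probability.

**Theorem 5.2 (The reference and SGD lie on opposite sides of the oracle).** Let $d=1$, $\theta_0=\theta^*$ and $u=\rho\theta^{*2}/\gamma$ with $0<\rho<1/2$. Define
$$\mathcal E(p)=-\frac{\gamma AS}{\mu_R^2}\log p,\qquad F(\lambda)=\int_{2/\lambda}^1\Big\{(1+\lambda)y-1-\sqrt{(y-1)^2+2\lambda y^2}\Big\}dy.$$
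As $\gamma\to0$,
$$\limsup\mathcal E(\psi^\diamond_\gamma(u))\ <\ \lim\mathcal E(\psi^{\rm or}(u))=2\rho\ <\ \lim\mathcal E(\psi_\gamma(u))=\max_{\lambda\ge2}\{\lambda\rho-F(\lambda)\}.$$

The proof is in Appendix D. The experiment of Keslin and Wu has $\rho=0.3/n$. This is far below the scale of Theorem 5.2, which is consistent with the close agreement they report.

**Burn in.** It matters that the initial position is fixed. Suppose trading starts after $b\ge1/\gamma$ training steps. Then $\theta_b$ is Gaussian, with bounded mean and covariance between $c\gamma I$ and $C\gamma I$. It lands in any given ball with probability at least $e^{-C/\gamma}$. Center a small ball at a point with $|\theta|^2/2>w$ and apply Lemma A.4(a). The bankruptcy probability averaged over the training data is then at least $e^{-C/\gamma}$, for every fixed $w$. The $\gamma^{-2}$ protection thus holds relative to the position on the first trading day, and is lost on averaging over that position.

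## 6 Discussion

With sub-Gaussian noise, constant learning rate SGD limits its own losses. Beyond a critical capital its bankruptcy exponent has order $\gamma^{-2}$, and a tuned learning rate makes the exponent quadratic in the capital. With regularly varying noise, reacting to shocks can only add to the risk.

The light tailed results are logarithmic asymptotics and do not give prefactors. Assumption 1 imposes convexity and smoothness on each sample loss, so it excludes the unbounded observation weights in the logistic experiment of Keslin and Wu. We have not treated nonzero interest rates or dependent data. For tails between sub-Gaussian and regularly varying, Theorem 3.1 holds with $\kappa=0$ but does not identify the true order of the exponent.

## Appendix A: Lemmas for light tails

Assumption 2 and compactness of the unit sphere give $\beta,p_0,b_0>0$ with
$$\mathbb P(e^\top R\le-\beta,\ |R|\le b_0)\ge p_0\quad\text{for all unit vectors }e.\tag{A.1}$$
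For $k\ge0$, define $\phi(k)=\inf_t\mathbb E\exp(k|R|^2/2-t^\top R)$.

**Lemma A.1 (Duality).** The infimum defining $\phi(k)$ is attained when it is finite. Moreover:

(a) If $0\le k<\kappa$, then $\phi(k)<1$.

(b) If $k>\kappa$, then $\phi(k)>1$. There is then a law $Q$ concentrated on a set $\{|R|\le b\}$, with $\log(dQ/dP)$ bounded on that set, such that
$$\mathbb E_QR=0,\qquad \mathbb E_QRR^\top\succ0,\qquad H(Q\,|\,P)<\tfrac k2\mathbb E_Q|R|^2.$$

(c) $\kappa$ is finite. It is positive if and only if $\mathbb Ee^{\epsilon|R|^2}<\infty$ for some $\epsilon>0$ and $\mu_R\neq0$.

*Proof.* For $b\ge b_0$, define $\phi_b(k)$ by restricting the expectation to $\{|R|\le b\}$. By (A.1), the restricted expectation is at least $p_0e^{\beta|t|}$, so it has a minimizer $t_b$. Let
$$\frac{dQ_b}{dP}=\phi_b(k)^{-1}e^{k|R|^2/2-t_b^\top R}\,\mathbf 1\{|R|\le b\}.$$
The first order condition gives $\mathbb E_{Q_b}R=0$, and (A.1) gives $\mathbb E_{Q_b}RR^\top\succ0$. Hence
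$$H(Q_b\,|\,P)=\tfrac k2\mathbb E_{Q_b}|R|^2-\log\phi_b(k).\tag{A.2}$$
The values $\phi_b(k)$ increase with $b$. If they are bounded, so are the $t_b$, and we may apply Fatou's lemma at a limit point. Thus $\phi_b(k)\uparrow\phi(k)$, and a finite infimum is attained.

(a) Apply (A.2) at $\kappa$. By (6), $\phi_b(\kappa)\le1$ for all $b$, so $\phi(\kappa)\le1$. Evaluating at the minimizer for $\kappa$ gives $\phi(k)<1$, since $R$ is not almost surely zero.

(b) Some admissible $Q'$ has $H(Q'\,|\,P)<\frac k2\mathbb E_{Q'}|R|^2$. Jensen's inequality gives
$$\log\phi(k)\ge\tfrac k2\mathbb E_{Q'}|R|^2-H(Q'\,|\,P)>0.$$
Choose $b$ with $\phi_b(k)>1$, take $Q=Q_b$, and use (A.2).

(c) The law $Q_b$ is admissible and has finite entropy, so $\kappa<\infty$. If $\kappa>0$, part (a) gives the exponential moment. Also $\mu_R\ne0$, since otherwise $P$ itself would be admissible. Conversely, under these two conditions $\mathbb Ee^{-t^\top R}<1$ when $t$ is a small positive multiple of $\mu_R$. Dominated convergence gives $\phi(k)<1$ for some $k>0$, and (b) forces $\kappa\ge k$. ∎

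We record three pathwise bounds. For every $\epsilon>0$,
$$\sum_{j\le m}|\theta_{j-1}|^2\le\frac{2K_m}{\mu\gamma},\qquad \Big|\sum_{j\le m}R_j\Big|\le\epsilon m+\frac{C_\epsilon(1+K_m)}\gamma,\qquad K_\tau\le V_\tau+\tfrac12|\theta_0|^2.\tag{A.3}$$
The first follows from (3). The second follows from $\sum_{j\le m}h_j=(\theta_m-\theta_0)/\gamma$ and $|R_j-h_j|\le\epsilon+C_\epsilon|\theta_{j-1}|^2$. The third holds on $\{\tau<\infty\}$ by (4).

**Lemma A.2 (The price of quadratic variation).** Let $f$ be bounded and $0<k<k'$. Suppose $\mathbb E\exp\{k'|R|^2/2-t^\top R+f(X)\}<1$ for some $t$. Then, for small $\gamma$ and all $u>0$,
$$\mathbb E\Big[\exp\Big\{\frac{kV_\tau}{\gamma^2}+\sum_{j\le\tau}f(X_j)\Big\};\ \tau<\infty\Big]\le e^{C/\gamma}.$$

*Proof.* Write the expectation in the hypothesis as $e^{-c}$. Then
$$N_m=\exp\sum_{j\le m}\{k'|R_j|^2/2-t^\top R_j+f(X_j)+c\}$$
is a martingale with mean one. Fix $k''\in(k,k')$. By (2), $k''|h_j|^2\le k'|R_j|^2+C|\theta_{j-1}|^2$. The first two bounds in (A.3), with $\epsilon|t|\le c$, give
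$$\log N_m\ge\frac{k''V_m}{\gamma^2}+\sum_{j\le m}f(X_j)-\frac{C(1+K_m)}\gamma.$$
At $m=\tau$ use the third bound, and take $\gamma$ small enough that $k''-C\gamma\ge k$. The claim follows from $\mathbb E[N_\tau;\tau<\infty]\le1$. ∎

**Lemma A.3 (Quadratic variation is necessary).** Let $\gamma\to0$ and $\gamma u\to w<\infty$. Almost surely on $\{\tau<\infty\}$, $V_\tau\ge w-w_c-o(1)$, where the $o(1)$ term is deterministic.

*Proof.* Let $U=|\theta_0|^2/2-w_c$, which is the infimum of the braces in (5). By (4),
$$V_\tau\ge\gamma u-w_c+K_\tau-U.$$
We may therefore assume $V_\tau\le w$ and $K_\tau<U$. It suffices to show, for each $\epsilon>0$, that $K_\tau\ge U-\epsilon$ when $\gamma$ is small.

Let $n$ be the smaller of $\tau$ and the first index with $|\theta_n|^2\le\epsilon$. Then $K_n\le K_\tau+\epsilon/2$. By (3), $\gamma n\le T:=2U/(\mu\epsilon)$.

Consider the scenario equal to $X_j$ on $((j-1)\gamma,j\gamma]$ for $j\le n$, and let $y$ be its path. Let $\bar\theta$ be the linear interpolation of the iterates on this grid. Let $\tilde\theta$ be the step function equal to $\theta_{j-1}$ on the $j$th interval. Gronwall's inequality and Cauchy–Schwarz give
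$$\sup|y-\bar\theta|\le Le^{LT}\gamma^2\sum_{j\le n}|h_j|\le Le^{LT}\sqrt{2wT\gamma},\qquad \int_0^{n\gamma}|\bar\theta-\tilde\theta|^2\le2w\gamma.$$
Also $\int|\tilde\theta|^2\le2U/\mu$ and $|\theta_n|^2\le2U+\epsilon$. The Lipschitz bound in (3) now shows that the braces in (5), for this scenario, differ from $K_n$ by $O(\sqrt\gamma)$. Hence $U\le K_\tau+\epsilon/2+O(\sqrt\gamma)$. ∎

**Lemma A.4 (Steering).**

(a) Fix a scenario on $[0,T]$ with loss $a$, and fix $\epsilon>0$. There are $\delta,C>0$ such that the following holds for small $\gamma$ and $n=\lfloor T/\gamma\rfloor$. From any start within $\delta$ of $\theta_0$, with probability at least $e^{-C/\gamma}$,
$$\gamma(W_0-W_n)\ge a-\epsilon,\qquad |\theta_n|\le C.$$

(b) For any start $\theta_0$ and any $n$, with probability at least $p_0^n$,
$$W_n\le W_0,\qquad |\theta_n|^2\le e^{-\mu\gamma n}|\theta_0|^2+2b_0^2\gamma/\mu.$$

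*Proof.* (a) Let $r=1+\sup|y|$. For each $j\le n$, require
$$\sup_{|\theta|\le r}|h(\theta,X_j)-h(\theta,x(j\gamma))|<\delta.$$
The scenario takes finitely many values, all in the support of $P$. So this event has probability at least $e^{-C/\gamma}$. On it, the corresponding gains differ by at most $r\delta$ on the same ball. By Gronwall's inequality, the iterates and the scaled loss are within $C'(\delta+\gamma)$ of the scenario's path and loss, with $C'$ independent of $\delta$. Take $\delta$ small.

(b) By (A.1), at each step the event $\{\theta_{j-1}^\top R_j\le0,\ |R_j|\le b_0\}$ has conditional probability at least $p_0$. On this event, (2) shows that the gain is nonpositive and that
$$|\theta_j|^2\le(1-2\mu\gamma+2L^2\gamma^2)|\theta_{j-1}|^2+2b_0^2\gamma^2\le(1-\mu\gamma)|\theta_{j-1}|^2+2b_0^2\gamma^2.$$
Iterating proves the claim. ∎

**Lemma A.5 (Losing through quadratic variation).** For every $k>\kappa$ there is $\eta\in(0,1)$ such that $\psi_\gamma(u)\ge\frac12e^{-ku/\gamma}$ whenever
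$$\gamma\le\eta\min(1,u),\qquad |\theta_0|^2\le\eta\min(1,\gamma u).$$

*Proof.* Constants in this proof are uniform over $|\theta_0|\le1$. Take $Q$ and $b$ from Lemma A.1(b). Choose
$$0<s_1<s_2<\mathbb E_Q|R|^2,\qquad H_1>H_2>H(Q\,|\,P),\qquad 2H_1/s_1<k.$$
Let $e_j=\theta_j/|\theta_j|$, with $e_j=0$ if $\theta_j=0$. Define $\tilde{\mathbb P}$ by giving $X_j$, conditionally on the past, the density
$$\frac{dQ}{dP}(x)\,\big\{1-\delta\,e_{j-1}^\top R(x)/b\big\}$$
with respect to $P$. It integrates to one because $\mathbb E_QR=0$.

Fix $\delta\in(0,1/2)$ so small that, under $\tilde{\mathbb P}$, the conditional mean of $|R_j|^2$ is at least $s_2$ and that of the log density is at most $H_2$. Both variables are bounded under $\tilde{\mathbb P}$, as are $\theta_j$ and $h_j$. By (2) and $\mathbb E_QRR^\top\succ0$,
$$\tilde{\mathbb E}[\theta_{j-1}^\top h_j\mid\mathcal F_{j-1}]\le-c|\theta_{j-1}|.$$
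The Hessian of $|\theta|^3$ has norm at most $6|\theta|$. Therefore
$$\tilde{\mathbb E}[|\theta_j|^3\mid\mathcal F_{j-1}]-|\theta_{j-1}|^3\le-3c\gamma|\theta_{j-1}|^2+C\gamma^2(|\theta_{j-1}|+\gamma)\le-2c\gamma|\theta_{j-1}|^2+C'\gamma^3.$$

Put $n=\lceil2u/(\gamma s_1)\rceil$, so that $n\gamma^3\le C\gamma^2u$. Summing the last display gives
$$\gamma\sum_{j\le n}\tilde{\mathbb E}|\theta_{j-1}|^2\le C\eta\gamma u,\qquad \tilde{\mathbb E}|\theta_n|^2\le(|\theta_0|^3+C\gamma^2u)^{2/3}\le C\eta^{1/3}\gamma u.$$
By (3), $\tilde{\mathbb E}K_n\le C\eta^{1/3}\gamma u$. We also have $|h_j|^2\ge|R_j|^2-2bL|\theta_{j-1}|$ and $n^{-1}\sum_{j\le n}\tilde{\mathbb E}|\theta_{j-1}|\le C\sqrt\eta$.

Since $n\ge2/(\eta s_1)$, we can now apply Chebyshev's inequality for bounded martingale differences, together with Markov's inequality. For small $\eta$, the following hold jointly with $\tilde{\mathbb P}$-probability at least $1/2$:
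$$V_n\ge\frac{s_1+s_2}{2s_1}\gamma u,\qquad K_n\le\frac{s_2-s_1}{2s_1}\gamma u,\qquad \log\frac{d\tilde{\mathbb P}}{d\mathbb P}\Big|_{\mathcal F_n}\le nH_1\le\frac{ku}\gamma.$$
By (4), the first two imply $W_n\le0$. The third gives the stated bound on changing measure back to $\mathbb P$. ∎

## Appendix B: Proofs for Section 3

**Proof of Theorem 3.1.** Note that $u\to\infty$.

*Upper bound on $\psi_\gamma$.* There is nothing to prove if $\kappa=0$. Otherwise fix $0<k<\kappa$. Lemmas A.1(a) and A.2, with $f=0$, give
$$\psi_\gamma(u)\le\exp(-kv/\gamma^2+C/\gamma)$$
for any deterministic lower bound $v$ on $V_\tau$. For finite $w$, Lemma A.3 allows $v=(w-w_c)_+-o(1)$. For $w=\infty$, identity (4) allows $v=\gamma u-|\theta_0|^2/2$. Take logarithms, multiply by $\gamma/u$, and let $k\uparrow\kappa$.

*Lower bound.* If $w<w_c$, apply Lemma A.4(a) to a scenario with loss greater than $w$. This gives $\psi_\gamma(u)\ge e^{-C/\gamma}$.

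Now let $w\ge w_c$. Fix $k>\kappa$ and $\epsilon\in(0,1)$, and take $\eta$ from Lemma A.5. Apply Lemma A.4(a), and then Lemma A.4(b) for $\lceil T'/\gamma\rceil$ steps with $T'$ large. With probability at least $e^{-C/\gamma}$, the trader has then lost at least $(w_c-\epsilon)/\gamma$ and holds a position with $|\theta|^2\le\eta\epsilon$.

The remaining capital is at most $u'=u-(w_c-2\epsilon)/\gamma$, and $\gamma u'\ge\epsilon$ for small $\gamma$. The Markov property, monotonicity in the capital and Lemma A.5 give
$$\psi_\gamma(u)\ge\tfrac12\exp(-C/\gamma-ku'/\gamma).$$
Let $\gamma\to0$, then $\epsilon\downarrow0$ and $k\downarrow\kappa$. ∎

**Proof of Theorem 3.2.** Take $\eta$ from Lemma A.5 with $k=\kappa+1$. Choose $\bar\gamma\le\eta$, within the range of Assumption 1, such that $2b_0^2\bar\gamma/\mu\le\eta/2$. Consider any sequence with $u\to\infty$, $\gamma\le\bar\gamma$ and $\gamma u\to w\in[0,\infty]$.

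If $0<w<\infty$, Theorem 3.1 gives
$$-u^{-2}\log\psi_\gamma(u)\to\kappa(w-w_c)_+/w^2.$$

If $w=\infty$, Lemmas A.4(b) and A.5 give $-\log\psi_\gamma(u)\le Cu/\gamma=o(u^2)$.

If $w=0$, require the event in (A.1), with $e=\theta_0/|\theta_0|$, at each of the first $n=\lceil2u/(\beta|\theta_0|)\rceil$ steps. The position moves by $O(\gamma n)=o(1)$. By (2), each gain is at most $-\beta|\theta_0|/2$, so $\psi_\gamma(u)\ge p_0^n\ge e^{-Cu}$. The same argument applies to any fixed nonzero position.

The limit of $-u^{-2}\log\psi_\gamma(u)$ is thus zero at $w=0$ and $w=\infty$. Its unique maximum over $[0,\infty]$ is $\kappa/(4w_c)$, attained at $w=2w_c$. Passing to subsequences proves the remaining claims. ∎

**Proof of Theorem 3.3.** The function $\log\phi$ is a partial infimum of a jointly convex function, so it is convex. It is finite near $\kappa$ and hence continuous there. By Lemma A.1, $\phi(\kappa)=1$. A minimizer $t_*$ defines the probability law $Q^*$, and the first order condition gives $\mathbb E_{Q^*}R=0$. With $s_*=\mathbb E_{Q^*}|R|^2$, we get $H(Q^*\,|\,P)=\kappa s_*/2$, so $Q^*$ attains (6).

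Let $v=w-w_c$. Fix a bounded $f$ and a number $a>2\mathbb E_{Q^*}f/s_*$. For small $\lambda>0$ we have $\kappa-\lambda a>0$ and
$$\mathbb E\exp\{(\kappa-\lambda a)|R|^2/2-t_*^\top R+\lambda f\}=\mathbb E_{Q^*}e^{\lambda(f-a|R|^2/2)}<1.$$
Apply Lemma A.2 to $\lambda f$, use Lemma A.3, and let $k\uparrow\kappa-\lambda a$. For every $\epsilon>0$,
$$\limsup\gamma^2\log\mathbb P\Big(\tau<\infty,\ \gamma^2\sum_{j\le\tau}f(X_j)\ge av+\epsilon\Big)\le-\kappa v-\lambda\epsilon.$$
By Theorem 3.1, this probability is $o(\psi_\gamma(u))$. The same argument applies to $-f$. Hence, conditionally on bankruptcy,
$$\gamma^2\sum_{j\le\tau}f(X_j)\to2v\,\mathbb E_{Q^*}f/s_*$$
in probability. Taking $f=1$ gives the limit of $\gamma^2\tau$, and taking ratios gives the other limit. ∎

## Appendix C: Proof of Theorem 4.1

We use the following form of the inequality of Fuk and Nagaev (1971). Let $\xi_j$ be real martingale differences with conditional $r$th absolute moments at most $M$, where $1<r\le2$. For $a,b>0$,
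$$\mathbb P\Big(\max_{m\le n}\Big|\sum_{j\le m}\xi_j\Big|\ge a,\ \max_{j\le n}|\xi_j|\le b\Big)\le2\Big(\frac{enM}{ab^{r-1}}\Big)^{a/b}.\tag{C.1}$$
To obtain it, use $e^{\lambda\min(\xi,b)}\le1+\lambda\xi+(e^{\lambda b}-1)|\xi/b|^r$ and the maximal inequality for supermartingales, with $e^{\lambda b}=1+ab^{r-1}/(nM)$. We apply (C.1) to vectors coordinatewise.

Put $p_\gamma=\gamma^{-1}\mathbb P(|R|>1/\gamma)$, so that $p_\gamma=\gamma^{\alpha-1+o(1)}$.

**Step 1: late bankruptcy is negligible.** By (2) and (A.3), $V_m\le\gamma^2\sum_{j\le m}|R_j|^2+C\gamma K_m$. For small $\gamma$ it follows that
$$K_\tau\le C\Big(1+\gamma^2\sum_{j\le\tau}|R_j|^2\Big).$$
Insert this in the second bound of (A.3), with $\epsilon=|\mu_R|/4$. For large $T$, bankruptcy at a time $m\ge T/\gamma$ then implies
$$\Big|\sum_{j\le m}(R_j-\mu_R)\Big|\ge cm\qquad\text{or}\qquad\sum_{j\le m}(|R_j|^2-\mathbb E|R|^2)\ge cm/\gamma.$$

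Consider a block $n/2\le m\le n$ with $\gamma n\ge T$. Apply (C.1) to both sums, with $1<r<\min(2,\alpha/2)$ and $a/b$ a large constant. For $2<\alpha'<\alpha$, Potter's bound for regularly varying functions shows that the block contributes at most
$$Cn\,\mathbb P\big(|R|>c\sqrt{n/\gamma}\big)+Cn^{-\alpha}\le Cp_\gamma(\gamma n)^{1-\alpha'/2}.$$
Summing over dyadic blocks gives, with $C$ independent of $T$,
$$\mathbb P(T/\gamma<\tau<\infty)\le CT^{1-\alpha'/2}p_\gamma.\tag{C.2}$$

**Step 2: early bankruptcy needs a large observation.** Fix $T$ and let $n=\lfloor T/\gamma\rfloor$. Stop the iterates when they leave the unit ball about $\theta^*$. Until then, the martingale differences
$$h_j+\nabla G(\theta_{j-1}),\qquad \pi(\theta_{j-1},X_j)-\Pi(\theta_{j-1})\tag{C.3}$$
are bounded in norm by $C(1+|R_j|)$.

Suppose their partial sums stay below $\epsilon/\gamma$ up to time $n$. For small $\epsilon$, Gronwall's inequality keeps the iterates inside that ball and in a neighborhood where $\Pi>0$. Then $\gamma W_m\ge\gamma u-\epsilon>0$ for all $m\le n$.

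Apply (C.1) with $r=2$, $a$ of order $\epsilon/\gamma$ and $b$ of order $\delta/\gamma$. For a sufficiently small fixed $\delta$,
$$\mathbb P\Big(\tau\le n,\ \max_{j\le n}|R_j|\le\delta/\gamma\Big)=O(\gamma^\alpha)=o(p_\gamma).$$
Two observations exceed $\delta/\gamma$ with probability $O(p_\gamma^2)$. By Bonferroni's inequalities,
$$\mathbb P(\tau\le n)=\sum_{j\le n}\mathbb P(\tau\le n,\ |R_j|>\delta/\gamma)+o(p_\gamma).\tag{C.4}$$

**Step 3: one large observation.** Condition on $X_j=x$, along any sequence with $\gamma j\to s$ and $\gamma R(x)\to z$. The other observations remain i.i.d. with law $P$. Apply Doob's inequality to (C.3), stopped on leaving a large ball, and then Gronwall's inequality, separately before and after step $j$. In probability:

- Before step $j$, the position stays at $\theta^*+o(1)$, and $\gamma W_m=w+m_*\gamma m+o(1)$.
- At step $j$, by (2), the position changes by $z+o(1)$ and $\gamma W$ changes by $\theta^{*\top}z+o(1)$.
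- After step $j$, the position follows $y_z$ and $\gamma W$ changes at rate $\Pi(y_z)$.

Let $\ell_t$ denote $\ell$ with its supremum restricted to $[0,t]$. The conditional probability of $\{\tau\le n\}$ tends to $1$ if $\ell_{T-s}(z)>w+m_*s$, and to $0$ under the reverse strict inequality. The difference of the two sides is continuous in $(s,z)$ and strictly decreasing in $s$. So the set where they are equal is closed and null for $ds\,\nu(dz)$.

On $[0,T]\times\{|z|>\delta\}$, the measures $p_\gamma^{-1}\sum_{j\le n}\mathbb P\{(\gamma j,\gamma R)\in\cdot\}$ converge weakly to $ds\,\nu(dz)$. Thus (C.4) gives
$$p_\gamma^{-1}\mathbb P(\tau\le n)\to\int_0^T\nu\{z:\ell_{T-s}(z)>w+m_*s\}\,ds.$$
Here the restriction $|z|>\delta$ has been dropped, because $\ell(z)=-\theta^{*\top}z<w$ for small $z$.

Let $T\to\infty$, using (C.2) and monotone convergence. The limit is $m_*^{-1}\int(\ell-w)_+\,d\nu$. The averaged form of (5) gives $\ell(z)\le|\theta^*||z|+|\theta^*+z|^2/2$, so the integral is finite because $\alpha>2$. ∎

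## Appendix D: Gaussian returns

For $\xi\sim N(v,S)$ and $0\le k<1/\|S\|$, completing the square gives
$$\log\mathbb Ee^{k|\xi|^2/2-t^\top\xi}=-\tfrac12\log\det(I-kS)-\tfrac12v^\top S^{-1}v+\tfrac12(S^{-1}v-t)^\top B_k^{-1}(S^{-1}v-t).\tag{D.1}$$
Hence $\phi(k)=\det(I-kS)^{-1/2}e^{-\mu_R^\top S^{-1}\mu_R/2}$, and Lemma A.1 gives (7).

**Proof of Theorem 5.1.** By (4), $W_m\le0$ is equivalent to $V_m-K_m\ge x\sqrt\gamma$. Put $\Lambda(k)=\frac12\theta_0^\top M_k\theta_0$.

*Upper bound on $\psi_\gamma$.* Fix $0<k<\kappa$ and $\delta\in(0,1)$. Let $M=(1-\delta)M_k$ and
$$\log N_m=\sum_{j\le m}\Big\{\frac k2|h_j|^2-\frac k\gamma\theta_{j-1}^\top A\theta_{j-1}-\big(S^{-1}\mu_R+\gamma^{-1/2}M\theta_{j-1}\big)^\top h_j\Big\}.$$
Given $\theta_{j-1}=\theta$, we have $h_j\sim N(\mu_R-A\theta,S)$. Also $MB_k^{-1}M=2k(1-\delta)^2A$. By (D.1),
$$\log\mathbb E[N_j/N_{j-1}\mid\mathcal F_{j-1}]\le\log\phi(k)+C|\theta|+\frac{C|\theta|^2}{\sqrt\gamma}-\frac{k\{1-(1-\delta)^2\}}\gamma\theta^\top A\theta.$$
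Since $\phi(k)<1$, the right side is negative for all $\theta$ once $\gamma$ is small. So $N$ is a supermartingale.

Next use $\gamma\sum_{j\le m}h_j=\theta_m-\theta_0$ and
$$2\gamma\sum_{j\le m}\theta_{j-1}^\top Mh_j\le\theta_m^\top M\theta_m-\theta_0^\top M\theta_0.$$
These give
$$\log N_m\ge\frac{k(V_m-K_m)}{\gamma^2}+\frac{\theta_0^\top M\theta_0}{2\gamma^{3/2}}+\Big\{\frac{k|\theta_m|^2}{2\gamma^2}-\frac{\theta_m^\top M\theta_m}{2\gamma^{3/2}}-\frac{C(1+|\theta_m|)}\gamma\Big\}.$$
The braces are at least $-C'/\gamma$. Optional stopping yields
$$\log\psi_\gamma(u)\le-\gamma^{-3/2}\{kx+(1-\delta)\Lambda(k)\}+C'/\gamma.$$
Let $\gamma\to0$ and $\delta\to0$, and then optimize over $k$, using continuity of $\Lambda$ on $[0,\kappa]$.

*The variational problem.* For $y\in H^1([0,\infty),\mathbb R^d)$ with $y(0)=\theta_0$, define
$$I(y)=\tfrac12\int\dot y^\top S^{-1}\dot y,\qquad D(y)=\int\big(\tfrac12|\dot y|^2-y^\top Ay\big).$$
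For $0<k<1/\|S\|$, completing the square gives
$$I(y)-kD(y)=\Lambda(k)+\tfrac12\int\big|B_k^{1/2}(\dot y+B_k^{-1}M_ky)\big|^2.$$
So $\Lambda(k)=\min_y\{I(y)-kD(y)\}$, attained at $y_k(t)=\exp(-tB_k^{-1}M_k)\theta_0$. Since $\Lambda$ is smooth on this interval, $\Lambda'(k)=-D(y_k)$.

Near zero, $\Lambda(k)$ has order $\sqrt k$. Hence the maximum in the theorem is positive and is attained at some $k_0>0$. The first order condition is $x\ge D(y_{k_0})$, with equality unless $k_0=\kappa$. The maximum therefore equals
$$I(y_{k_0})+\kappa\,(x-D(y_{k_0}))_+.\tag{D.2}$$

*Lower bound.* Take a smooth $y$ with $y(0)=\theta_0$ that vanishes after some time $T$. Let $n=\lceil T/\sqrt\gamma\rceil$, and require
$$|\theta_j-y(j\sqrt\gamma)|\le\gamma\qquad(j\le n).$$
Given the earlier requirements, the $j$th one places $R_j$ in a unit ball centered at $\gamma^{-1/2}\dot y(j\sqrt\gamma)+O(1)$. Multiplying the Gaussian lower bounds shows that the whole event has probability at least $\exp\{-\gamma^{-3/2}(I(y)+o(1))\}$.

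On this event, $V_n-K_n=\sqrt\gamma\,(D(y)+o(1))$ and $|\theta_n|\le\gamma$. For any $\epsilon>0$ and small $\gamma$, the remaining capital is at most $\gamma^{-1/2}\{(x-D(y))_++\epsilon\}$. Lemma A.5 applies with this capital. Letting $\epsilon\downarrow0$ and $k\downarrow\kappa$ gives
$$\limsup\{-\gamma^{3/2}\log\psi_\gamma(u)\}\le I(y)+\kappa(x-D(y))_+.$$
Approximating $y_{k_0}$ in $H^1$ by such paths gives (D.2). ∎

**Proof of Theorem 5.2.** Set
$$\epsilon=\gamma A,\qquad s^2=\mu_R^2/S,\qquad y_j=\theta_j/\theta^*,\qquad r_j=R_j/\mu_R\sim N(1,s^{-2}).$$
Then $y_0=1$ and $y_j=y_{j-1}+\epsilon(r_j-y_{j-1})$. Bankruptcy means that $-\epsilon\sum_{j\le m}y_{j-1}r_j\ge\rho$ for some $m$, and $\mathcal E(p)=-\epsilon s^{-2}\log p$.

*Upper bound on $\psi_\gamma$.* For $\lambda\ge2$, let $D_\lambda(y)=\sqrt{(y-1)^2+2\lambda y^2}$ and
$$p(y)=\begin{cases}\lambda y,&y\le0,\\ 0,&0\le y\le2/\lambda,\\ (1+\lambda)y-1-D_\lambda(y),&y\ge2/\lambda.\end{cases}$$
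The function $p$ is Lipschitz. It is nonnegative on $y\ge2/\lambda$, because
$$\{(1+\lambda)y-1\}^2-D_\lambda(y)^2=\lambda y(\lambda y-2).$$
Hence $\int_0^yp\ge0$ for every $y$, and $\int_0^1p=F(\lambda)$.

With $z(y)=p(y)-\lambda y$, substitution in each of the three ranges gives
$$\tfrac12z^2+z-py\le0,\quad\text{with equality for }y\ge2/\lambda.\tag{D.3}$$
Therefore $\exp\{s^2\sum_{j\le m}[z(y_{j-1})r_j-p(y_{j-1})y_{j-1}]\}$ is a supermartingale. Each summand equals $-\lambda y_{j-1}r_j+p(y_{j-1})(r_j-y_{j-1})$. Taylor's formula for $\int_0^yp$ gives
$$\epsilon\sum_{j\le m}p(y_{j-1})(r_j-y_{j-1})\ge-F(\lambda)-CV_m.$$
By optional stopping,
$$\mathbb P(\tau<\infty,\ V_\tau\le\delta)\le\exp\{-s^2\epsilon^{-1}(\lambda\rho-F(\lambda)-C\delta)\}.$$
By Lemma A.2, $\mathbb P(\tau<\infty,\ V_\tau>\delta)\le e^{-c\delta/\gamma^2+C/\gamma}$, which is negligible. Letting $\delta\downarrow0$ shows that $\liminf\mathcal E(\psi_\gamma(u))\ge\lambda\rho-F(\lambda)$ for every $\lambda\ge2$.

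*Lower bound.* Let $y$ solve $\dot y=-D_\lambda(y)$, from $1$ until it reaches $2/\lambda$. This path is produced by the return $r=y+\dot y=1+z(y)$. Its loss is
$$\rho(\lambda)=-\int yr\,dt=\int_{2/\lambda}^1y\Big(1-\frac y{D_\lambda(y)}\Big)dy.$$
This is continuous and strictly increasing in $\lambda$, from $0$ at $\lambda=2$ to $1/2$ as $\lambda\to\infty$. By the equality case of (D.3),
$$\tfrac12\int z^2\,dt=\int\{-\lambda yr+p(y)\dot y\}\,dt=\lambda\rho(\lambda)-F(\lambda).$$

Shift the mean of $r_j$ to $r(j\epsilon)$ along this path. Under the shifted law, the scaled loss converges in probability to $\rho(\lambda)$. The log likelihood ratio, multiplied by $\epsilon s^{-2}$, converges in probability to $\frac12\int z^2dt$. So whenever $\rho(\lambda)>\rho$,
$$\limsup\mathcal E(\psi_\gamma(u))\le\lambda\rho(\lambda)-F(\lambda).$$
Let $\lambda$ decrease to the root of $\rho(\lambda)=\rho$. This proves the limit and shows that the maximum is attained. The maximum exceeds $2\rho$ because $F(\lambda)=O((\lambda-2)^2)$ as $\lambda\downarrow2$.

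*The oracle and the reference.* The oracle's wealth is a Gaussian random walk with Lundberg exponent $2A/S$. The Cramér–Lundberg theorem gives $-u^{-1}\log\psi^{\rm or}(u)\to2A/S$, which is the stated limit $2\rho$.

The scaled cumulative gain of the reference is
$$\epsilon m+\epsilon\sum_{j\le m}\{2-(1-\epsilon)^{m-j}\}(r_j-1).$$
At $m=\lfloor\rho/\epsilon\rfloor$ it is Gaussian, with mean tending to $\rho$ and variance asymptotic to $\epsilon s^{-2}\int_0^\rho(2-e^{-t})^2dt$. The probability that it is at most $-\rho$ is a lower bound for $\psi_\gamma^\diamond(u)$. Hence
$$\limsup\mathcal E(\psi^\diamond_\gamma(u))\le\frac{2\rho^2}{\int_0^\rho(2-e^{-t})^2\,dt}<2\rho.\qquad∎$$
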